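# Optimal Hölder exponents for Hamilton-Jacobi-Bellman equations with unbounded controls

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how far the regularity results of Rampazzo and Sartori for H-J-B equations with non-uniformly superlinear Hamiltonians can be improved. The costs are $\gamma$-Hölder, $\gamma<1$, and the running cost grows faster in the control than the dynamics does. For nonlinear dynamics that are Hölder in time, we find the optimal Hölder exponent in time away from the terminal instant, up to a logarithm in one borderline case. For control-affine dynamics and power-type running costs, we find the optimal exponents along the drift and along the controlled vector fields. With $C^{1,1}$ coefficients, Lipschitz continuity in these directions holds for all data if and only if $\gamma>1/3$. With Lipschitz coefficients the threshold is $1/2$. No controllability is assumed. For $\gamma<1/3$, the exponents of the $C^{1,1}$ case cannot be improved even for real-analytic, bracket-generating systems.

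## 1. INTRODUCTION AND PRELIMINARIES

The solution of the Cauchy problem

$$-u_t+\mathcal H(t,x,u_x)=0\ \text{ in } ]0,T[\times\mathbb R^n,\qquad u(T,\cdot)=g, \tag{1.1}$$

is typically more regular than $g$ when $\mathcal H$ is superlinear in $u_x$, uniformly in $(t,x)$ (see [10], [5]). This uniformity usually fails for a Bellman Hamiltonian

$$\mathcal H(t,x,p)=\sup_{c\in U}\{-\langle p,f(t,x,c)\rangle-\ell(t,x,c)\}$$

with an unbounded control set $U$. For instance, the planar system $\dot x=c$, $\dot z=x^2$ with $\ell=c^2/4$ gives $\mathcal H=u_x^2-x^2u_z$. F. Rampazzo and C. Sartori [12] proved uniqueness and Hölder estimates without any such uniformity. Here we look for the best possible exponents.

Let $1\le\alpha<\beta$, $0<\gamma<1$ and $0<\theta\le1$, and let $U\subseteq\mathbb R^m$ be closed, with $0\in U$. We write $y=(t,x)$. The data are continuous and satisfy the following conditions for some $L\ge 1$.

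**(A₁)** $|f(y,c)|\le L(1+|c|^\alpha)$ and $|f(y,c)-f(y',c)|\le L(1+|c|^\alpha)(|x-x'|+|t-t'|^\theta)$.

**(A₂)** $L^{-1}|c|^\beta-L\le\ell(y,c)\le L(1+|c|^\beta)$ and $|\ell(y,c)-\ell(y',c)|\le L(1+|c|^\beta)|y-y'|^\gamma$.

**(A₃)** $|g|\le L$ and $|g(x)-g(x')|\le L|x-x'|^\gamma$.

These are the hypotheses of [12, Theorem 4.2], with global constants and a Hölder modulus for $f$ in time. We study the value function

$$V(t,x)=\inf\Big\{\int_t^T\ell(u,x(u),c(u))\,du+g(x(T))\ :\ c\in L^\beta([t,T],U),\ \dot x=f(u,x,c),\ x(t)=x\Big\}.$$

When $f$ and $\ell$ have recession functions, as they do in all our examples, $V$ is the only viscosity solution of (1.1) that is bounded below [12, Corollary 3.1]. Set

$$\kappa=\frac{\beta-\alpha}{\beta-\gamma\alpha}.$$

By [12, Theorems 4.1 and 4.2], $V$ is $\gamma$-Hölder in $x$. In $t$, it is $\gamma\kappa$-Hölder up to $T$ and $\gamma\theta$-Hölder away from $T$. For $\gamma=1$ these results already give Lipschitz continuity.

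In Section 2 we show that, for $\theta<1$, the optimal exponent in time away from $T$ is

$$\gamma\min\{\nu,1\},\qquad \nu=\theta+\frac{(1-\theta)\kappa}{1-\min\{\theta,\kappa\}}, \tag{1.2}$$

up to a logarithm when $\nu=1$. This is always larger than the exponent $\gamma\max\{\theta,\kappa\}$ given by [12].

Pure transport prevents any exponent above $\gamma$. One can ask for more by measuring increments along the vector fields of the system. Sections 3 and 4 do this for $f=b(y)+\sigma(y)c$ and $\ell=a(y)|c|^\beta+k(y)$. For example, let $\beta=2$ and $b,\sigma\in C^{1,1}$. If $\gamma<1/3$, the optimal exponents along the drift and along the columns of $\sigma$ are, respectively,

$$\frac{2\gamma}{1-\gamma}\qquad\text{and}\qquad\frac{4\gamma}{1+\gamma}.$$

If $\gamma>1/3$, then away from $T$ the function $V$ is Lipschitz in these directions and optimal controls are bounded. Both properties can fail at $\gamma=1/3$. An Appendix explains how to pass from global to local hypotheses.

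Later work on related questions relies on additional structure. G. Barles and E. Chasseigne [2] obtain a regularizing effect for some non-coercive equations, under conditions that restrict the time dependence of $\mathcal H$. M. Griffin-Pickering and A. R. Mészáros [8] prove Hölder estimates for equations associated with linear control systems. P. Cannarsa and L. Rifford [6] prove semiconcavity in the absence of singular minimizers. Boundedness of optimal controls is proved in [13] for smooth data and minimizers that are not abnormal, and in [3] for autonomous driftless systems. In the latter case a change of time does not move the endpoint of a trajectory. In our setting it does, and controlling this displacement is the main difficulty.

The first example of Section 3 is a periodic version of a system used by A. Agrachev and P. W. Y. Lee [1] to exhibit a discontinuous point-to-point cost. The second penalizes the distance from a singular curve, as in B. Manià's example [11]. Section 4 uses the blow-up method of regularity theory (see e.g. [7]). It also uses the idea of improving a short arc and repairing the error on a larger scale, as in [9].

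Below, $C$ denotes a constant that depends only on $T$, $L$, the dimensions and the exponents. For a control $c$ and an interval $I$, put

$$A(I)=\int_I(1+|c|^\alpha),\qquad E(I)=\int_I(1+|c|^\beta).$$

The following lemma is essentially contained in [12, Section 4].

**Lemma 1.1.** *One has $|V(t,x)-V(t,x')|\le C|x-x'|^\gamma$. If $c$ is $\varepsilon$-optimal for $(t,x)$, with $\varepsilon\ge0$, and $I\subseteq[t,T]$ has length $|I|\ge\varepsilon$, then*
$$E(I)\le CA(I)^\gamma,\qquad A(I)\le C|I|^\kappa .$$

*Proof.* A $1$-optimal control satisfies $E([t,T])\le C$. Using it from the other initial point gives the first claim, by Gronwall's lemma.

Now compare $c$ on $I$ with the zero control. The two endpoints differ by at most $CA(I)$, so dynamic programming gives $E(I)\le C|I|+CA(I)^\gamma\le CA(I)^\gamma$. Combine this with Hölder's inequality $A(I)\le2E(I)^{\alpha/\beta}|I|^{1-\alpha/\beta}$. ∎

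## 2. NONLINEAR DYNAMICS AND REGULARITY IN TIME

In this section $\theta<1$, $\mu=\min\{\theta,\kappa\}$, and $\nu$ is given by (1.2). Note that $\nu-1$ has the sign of $\kappa+\mu-1$.

**Theorem 2.1.** *Assume (A₁)-(A₃) and fix $\eta>0$. If $\nu\ne1$, then*
$$|V(t+h,x)-V(t,x)|\le C_\eta\, h^{\gamma\min\{\nu,1\}}\qquad\text{for } 0\le t<t+h\le T-\eta .$$
*If $\nu=1$, the same holds with right-hand side $C_\eta h^\gamma(1+|\log h|)$.*

**Theorem 2.2 (Optimality).** *For all $\alpha,\beta,\gamma,\theta$ as above and every $t_0\in[0,T[$, there are data satisfying (A₁)-(A₃), with $n=3$, $U=\mathbb R$ and $\ell=|c|^\beta$, with the following property. In no neighbourhood of $(t_0,0)$ is $V$ Hölder in $t$, uniformly in $x$, with an exponent larger than $\gamma\min\{\nu,1\}$.*

**Remark 2.1.** In [12] the exponent $\gamma$ is obtained when $f$ is Lipschitz in time. If $\beta>(2-\gamma)\alpha$, that is $\kappa>1/2$, any $\theta>1-\kappa$ is enough. If $\beta<(2-\gamma)\alpha$, no $\theta<1$ is enough.

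*Proof of Theorem 2.1.* Translate time so that $t=0$. Since $V$ is bounded, we may assume that $h$ is small. The zero control gives $V(0,x)\le V(h,x)+Ch^\gamma$.

For the converse, let $c$ be $h$-optimal for $(0,x)$, with trajectory $x(\cdot)$. We must save a time $h$. To do so we postpone one piece of the control at each dyadic scale and discard only the last piece.

Let $\delta\in[h,\eta/2]$ and $\delta_j=2^j\delta$, and let $N$ be the largest index with $2\delta_N\le\eta$. The interval $[\delta_j,2\delta_j]$ contains at least $\delta_j/2h$ non-overlapping intervals of length $h$. By Lemma 1.1, one of them, $I_j=[t_j,t_j+h]$, satisfies

$$A(I_j)\le Ch\delta_j^{\kappa-1},\qquad 0\le j\le N. \tag{2.1}$$

In this proof, $\int\ell$ denotes the running cost along $(x(\cdot),c)$.

*Step 1.* Start from $(h,x)$ and use $c(\cdot-h)$ on $[h,t_0+h]$. By Gronwall's lemma, the new trajectory satisfies $|\tilde x(u+h)-x(u)|\le Ch^\theta\delta^\kappa$. The running costs differ by at most $C\delta^{\gamma\kappa}(h+h^\theta\delta^\kappa)^\gamma$. Hence

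$$V(h,x)\le\int_0^{t_0}\ell+V(t_0+h,x(t_0))+C(h^\theta\delta^\kappa)^\gamma. \tag{2.2}$$

*Step 2.* Let $j<N$, $d=t_{j+1}-t_j$ and $J=[t_j+h,t_{j+1}]$. Start from $(t_j+h,x(t_j))$. Use $c$ on $J$, and then $c(\cdot-d)$ on $I_{j+1}$.

The new arc $\tilde x$ and the arc $x|_{[t_j,t_{j+1}]}$ both stay within $C\delta_j^\kappa$ of $x(t_j)$. On $J$, Gronwall's lemma gives $|\tilde x-x|\le CA(I_j)$. The difference $\tilde x(t_{j+1}+h)-x(t_{j+1})$ equals

$$\int_J[f(u,\tilde x,c)-f(u,x,c)]\,du+\int_{I_j}[f(u+d,\tilde x(u+d),c(u))-f(u,x(u),c(u))]\,du .$$

Its norm is therefore at most $CA(I_j)(\delta_j^\kappa+\delta_j^\theta)$. By the same decomposition, the running costs differ by at most

$$C\delta_j^{\gamma\kappa}A(I_j)^\gamma+CE(I_j)\delta_j^{\gamma\kappa}\le C(A(I_j)\delta_j^\kappa)^\gamma .$$

With (2.1) we obtain

$$V(t_j+h,x(t_j))\le\int_{t_j}^{t_{j+1}}\ell+V(t_{j+1}+h,x(t_{j+1}))+C(h\delta_j^{\kappa+\mu-1})^\gamma. \tag{2.3}$$

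*Step 3.* Since $\delta_N>\eta/4$, we have $A(I_N)\le C_\eta h$. As $\ell\ge-L$,

$$V(t_N+h,x(t_N))\le\int_{I_N}\ell+V(t_N+h,x(t_N+h))+C_\eta h^\gamma. \tag{2.4}$$

Adding (2.2)-(2.4) and using the $h$-optimality of $c$, we get

$$V(h,x)-V(0,x)\le C(h^\theta\delta^\kappa)^\gamma+C\sum_{j<N}(h\delta_j^{\kappa+\mu-1})^\gamma+C_\eta h^\gamma .$$

If $\kappa+\mu<1$, take $\delta=h^{(1-\theta)/(1-\mu)}$. The sum is then bounded by a multiple of its first term, and $h\delta^{\kappa+\mu-1}=h^\theta\delta^\kappa=h^\nu$.

If $\kappa+\mu\ge1$, take $\delta=h$, so that $h^\theta\delta^\kappa\le h$. The sum is $O(h^\gamma)$ when $\kappa+\mu>1$, and $O(h^\gamma|\log h|)$ when $\kappa+\mu=1$. ∎

*Proof of Theorem 2.2.* The data will be defined for all real $t$, so we may take $t_0=0$. Denote the state by $(x,z,w)$. If $\nu\ge1$, take $f=(1,0,0)$ and $g=\min\{1,|x-T|\}^\gamma$, for which $V(h,0)=h^\gamma$ when $h$ is small.

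Let $\nu<1$. Put $\varepsilon_j=2^{-j}$, $R_j=2^{j^2}$ and

$$v_j=\varepsilon_jR_j^\alpha,\qquad \bar x_j=(\varepsilon_j^2R_j^{\alpha-\beta})^{1/(1-\gamma)},\qquad \delta_j=\bar x_j/v_j,\qquad h_j=\min\{\delta_j,v_j^{-1/(1-\theta)}\}.$$

We use only indices so large that $\bar x_j,h_j\le1$ and $2\delta_j<T$. Define

$$\chi_j(w)=(\varepsilon_j-|w-4\varepsilon_j|)_+,\qquad \phi_j(c)=R_j^\alpha\min\{1,|c|/R_j\}^\beta,$$
$$\psi_j(t,x)=\min\{h_j^\theta,\ (h_j^{\theta-1}(t-h_j)-x)_+\},$$

and

$$f=\sum_j\chi_j(w)\phi_j(c)\,(1,\psi_j(t,x),0),\qquad g=\sum_j\chi_j(w)\min\{3,\ 2|x-\bar x_j|^\gamma+|z|^\gamma\}.$$

The $\chi_j$ are $1$-Lipschitz with disjoint supports, and $0\le\phi_j\le|c|^\alpha$. Moreover $0\le\psi_j\le1$ and $|\psi_j(t,x)-\psi_j(t',x')|\le|x-x'|+|t-t'|^\theta$. Thus (A₁)-(A₃) hold.

Fix $j$, drop the index, and let $P=(0,0,4\varepsilon)$. From $(0,P)$ use $c=R$ on $[0,\delta]$ and $c=0$ afterwards. On $[0,\delta]$ we have $x=vt$. We also have $\psi=0$ there, because either $h=\delta$ or $v=h^{\theta-1}$. Hence

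$$V(0,P)\le R^\beta\delta=\varepsilon\bar x^\gamma .$$

Every trajectory from $(2h,P)$ satisfies $x(t)\le v(t-2h)\le h^{\theta-1}(t-2h)$. Along it $\psi=h^\theta$, and so $z=h^\theta x$. Also $|c|^\beta\ge R^{\beta-\alpha}\phi(c)=\varepsilon\bar x^{\gamma-1}\dot x$. If $x(T)=\lambda\bar x$, the cost is therefore at least

$$\min\{3\varepsilon,\ \varepsilon\bar x^\gamma(\lambda+2|1-\lambda|^\gamma+h^{\gamma\theta}\lambda^\gamma)\}\ \ge\ \varepsilon\bar x^\gamma(1+h^{\gamma\theta}).$$

Here we used $\lambda+|1-\lambda|^\gamma\ge1$ and $\lambda^\gamma+|1-\lambda|^\gamma\ge1$ for $\lambda\ge0$.

As $j\to\infty$, we have $\varepsilon_j=\delta_j^{o(1)}$, $\bar x_j=\delta_j^{\kappa+o(1)}$ and $h_j=\delta_j^{(1-\mu)/(1-\theta)+o(1)}$. Consequently

$$V(2h_j,P_j)-V(0,P_j)\ge\varepsilon_j(h_j^\theta\bar x_j)^\gamma=h_j^{\gamma\nu+o(1)},$$

while $P_j\to0$ and $h_j\to0$. ∎

## 3. AFFINE DYNAMICS AND THE REGULARIZING EFFECT

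For $1\le r\le2$, call a function *of class $\mathcal C^r$* if it is bounded and Lipschitz and, when $r>1$, its first derivatives are $(r-1)$-Hölder. Thus $\mathcal C^1$ means Lipschitz and $\mathcal C^2$ means $C^{1,1}$. We assume the following.

**(B$_r$)** $U=\mathbb R^m$, $f=b(y)+\sigma(y)c$ and $\ell=a(y)|c|^\beta+k(y)$, with $\beta>1$. The coefficients $b,\sigma$ are of class $\mathcal C^r$ in $y=(t,x)$. The functions $a,k,g$ are bounded and $\gamma$-Hölder. All these norms are at most $L$, and $a\ge1/L$.

Now $\alpha=1$ and $\kappa=(\beta-1)/(\beta-\gamma)$. Optimal controls exist, by the direct method.

Consider the space-time vector fields $X_0=(1,b)$ and $X_i=(0,\sigma_i)$, where $\sigma_i$ is the $i$-th column of $\sigma$. Let $\Phi_h$ be the flow of $X_0$. For fixed $t$, let $d_t(x,x')\in[0,\infty]$ be the infimum of $\|v\|_{L^\infty(0,1)}$ over the controls that steer $dz/du=\sigma(t,z)v(u)$ from $x$ to $x'$ in unit time. Define

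$$s=\begin{cases}\gamma\,\dfrac{(r+1)\beta-r}{\beta-r\gamma}&\text{if }(r+1)\gamma<1,\\[2mm] \text{any number in }[\gamma\kappa,1[&\text{if }(r+1)\gamma=1,\\ 1&\text{if }(r+1)\gamma>1,\end{cases}\qquad\qquad \rho=\frac{\beta s}{\beta-1+s}. \tag{3.1}$$

In the first case $\gamma<s<\rho<1$.

**Theorem 3.1.** *Assume (B$_r$). For $y=(t,x)$ with $t<T$, and $0\le h\le T-t$,*

$$|V(\Phi_hy)-V(y)|\le C(T-t)^{\gamma\kappa-s}h^s, \tag{3.2}$$

$$|V(t,x)-V(t,x')|\le C(T-t)^{\kappa(\gamma-\rho)}d_t(x,x')^\rho. \tag{3.3}$$

*If $(r+1)\gamma>1$, every optimal control for $y$ has a representative that is continuous on $[t,T[$ and satisfies $|c(u)|^\beta\le C(T-u)^{\gamma\kappa-1}$.*

**Theorem 3.2 (Optimality).** *Let $\beta>1$ and $1\le r\le2$.*

(i) *If $(r+1)\gamma<1$, there are data satisfying (B$_r$), with $n=m=2$, for which neither $s$ nor $\rho$ can be increased in any neighbourhood of any point $(t,0)$ with $t<T$. For $r=2$, one can take $b=0$ and $\sigma$ real-analytic, with columns that are bracket-generating for every $t$.*

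(ii) *If $(r+1)\gamma=1$, there are data satisfying (B$_r$), with $n=2$, $m=1$ and $T=1$, for which an optimal control is unbounded near its initial time. At its initial point, $V$ is Lipschitz neither along $X_0$ nor along $X_1$.*

**Remark 3.1.** If $b=0$, then (3.2) is an estimate in $t$ alone, and it improves the interior exponent $\gamma$ of [12]. The power of $T-t$ in (3.2) is also optimal. Indeed, for $f=c$, $\ell=|c|^\beta$ and $g=-\min\{1,|x|\}^\gamma$, the value $V(t,0)$ is a negative multiple of $(T-t)^{\gamma\kappa}$ near $T$.

**Remark 3.2.** By Theorem 3.2(i), smoothness beyond $C^{1,1}$ does not lower the threshold $1/3$. We do not know whether it restores the Lipschitz estimates at $\gamma=1/3$ itself.

Theorem 3.1 is proved in Section 4.

*Proof of Theorem 3.2(i).* Let $\beta'=\beta/(\beta-1)$ and fix an integer $N\ge2+\beta'$. Consider

$$\dot x=c_1,\qquad \dot z=|\sin x|^r+(\sin x)^Nc_2,\qquad \ell=|c|^\beta,\qquad g=\min\{1,|z|\}^\gamma .$$

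Initial times range over a compact subset of $[0,T[$, on which the constants in this proof may depend. For small $h>0$ put $\tau=h^{\rho/s}$. By (3.1),

$$h^\beta\tau^{1-\beta}=(\tau h^r)^\gamma=\tau^s=h^\rho .$$

Clearly $V(t,0,0)=0$. Moving $x$ from $h$ to $0$ at constant speed in time $\tau$ gives $V(t,h,0)\le2h^\rho$.

Take a trajectory from $(t,h,z_0)$, with $z_0\ge0$, whose cost $J$ is at most a small constant $J_0<1$. Put $e=\int|c|^\beta$, $M=\max|x|$ and $Z=\int|\sin x|^r$. Then $h\le M\le1$. By Hölder's inequality, $|x|\ge M/2$ on an interval of length $\min\{T-t,((M/2)^\beta/e)^{1/(\beta-1)}\}$. Hence

$$Z\ge C^{-1}M^r\min\{1,(M^\beta/e)^{1/(\beta-1)}\}\ge C^{-1}M^N. \tag{3.4}$$

On the other hand, $|\int(\sin x)^Nc_2|\le CM^NJ_0^{1/\beta}$, which is at most $Z/2$ if $J_0$ is small. Therefore

$$J\ge e+(z_0+Z/2)^\gamma. \tag{3.5}$$

Either $e\ge h^\rho$, or (3.4) gives $Z\ge C^{-1}h^r\tau$. In both cases $J\ge C^{-1}h^\rho$, so

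$$V(t,h,0)-V(t,0,0)\ge C^{-1}h^\rho .$$

Since $d_t((h,0),(0,0))\le h$, the exponent $\rho$ is optimal.

Next, $\Phi_{K\tau}(t,h,0)=(t+K\tau,h,K\tau\sin^rh)$. By (3.5), the value at this point is at least $\min\{J_0,(K2^{-r})^\gamma h^\rho\}$. For a fixed large $K$ and all small $h$, it follows that

$$V(\Phi_{K\tau}(t,h,0))-V(t,h,0)\ge h^\rho=\tau^s .$$

Thus $s$ is optimal.

If $r=2$, the system is analytic, and $\partial_x$ and $(\sin x)^N\partial_z$ are bracket-generating. The change of variable $\zeta=z-t\sin^2x$ gives $\dot\zeta=-t\sin(2x)\,c_1+(\sin x)^Nc_2$. This removes the drift and preserves the other properties. ∎

*Proof of Theorem 3.2(ii).* On $]0,1]$ let

$$R(t)=\log\log(e^e/t)\ge1,\qquad \xi(t)=\int_0^tR,\qquad p=\beta R^{\beta-1}.$$

From $R(tu)\le R(t)+\log(1/u)$ for $0<u\le1$, we get $\xi\le2tR$. Also $-\dot p=\beta(\beta-1)R^{\beta-2}e^{-R}/t$. Hence $|\dot p|\,\xi\le K$ for some constant $K$.

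Let $d$ be the distance from the set $\Gamma=\{(t,x):0\le t\le1,\ |x|=\xi(t)\}$. By [14, Chapter VI, Theorem 2], there is a function $\Delta$, smooth off $\Gamma$, with $\sqrt2\,d\le\Delta\le Cd$ and $|D^j\Delta|\le Cd^{1-j}$ for $j=1,2$. Put $F=\Theta(\Delta^r)$, where $\Theta$ is smooth, nondecreasing, equal to the identity on $[0,1]$, and eventually constant. The bounds $|D^jF|\le Cd^{r-j}$, $j=0,1,2$, show that $F$ is of class $\mathcal C^r$.

With $J_*=\int_0^1R^\beta$, consider

$$\dot x=c,\qquad\dot z=F(t,x),\qquad\ell=|c|^\beta,\qquad g=\min\big\{J_*+1,\ \beta\big||x|-\xi(1)\big|+2K|z|^\gamma\big\}.$$

The control $R$, used from $y_0=(0,0,0)$, has cost $J_*$. For any trajectory from $y_0$, set

$$\eta=|x|-\xi,\qquad \omega=t\,(-\eta)_+/\xi\ \in[0,t].$$

The inverse $\phi$ of $\xi$ is convex and $1$-Lipschitz, with $\phi(0)=0$. So where $\eta\le0$ we have $\omega\le t-\phi(|x|)\le\sqrt2\,d$. Thus $Z:=z(1)\ge\int_0^1\omega^r$.

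Splitting the integral at $\tau>0$ and using Hölder's inequality gives $\int_0^1\omega/t\le\tau+(Z/\tau)^{1/r}$. Letting $\tau\to Z^\gamma=Z^{1/(r+1)}$, we find $\int_0^1\omega/t\le2Z^\gamma$. Since $\eta(t)=O(t^{1-1/\beta})$, we may integrate by parts to get

$$\int_0^1p\dot\eta=\beta\eta(1)+\int_0^1|\dot p|\eta\ \ge\ -\beta|\eta(1)|-K\int_0^1\frac\omega t\ \ge\ -\beta|\eta(1)|-2KZ^\gamma .$$

As $|c|=|R+\dot\eta|$ a.e., the cost is at least

$$J_*+\min\Big\{1,\ \int_0^1\big(|R+\dot\eta|^\beta-R^\beta-p\dot\eta\big)\Big\}.$$

The integrand is nonnegative by convexity, so the unbounded control $R$ is optimal.

If $c=0$ on $[0,h]$, the integrand equals $(\beta-1)R^\beta$ there. Hence, for small $h$,

$$V(\Phi_hy_0)-V(y_0)\ge(\beta-1)R(h)^\beta h .$$

Finally, from $(0,\xi(h),0)$ use $c=0$ until time $h$ and $c=R$ afterwards. Then $z(1)\le Ch^{r+1}$, and so

$$V(0,\xi(h),0)-V(y_0)\le-\int_0^hR^\beta+Ch\le\big(C-R(h)^{\beta-1}\big)\xi(h).$$

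Since $R(h)\to\infty$, both difference quotients are unbounded. ∎

## 4. ALMOST MINIMAL CONTROLS AND THE PROOF OF THEOREM 3.1

We compare an optimal control with two kinds of competitors, both of which move the endpoint very little. To a control $c$ on $[0,\tau]$ we associate the path $\xi(u)=\int_0^uc$.

**Definition 4.1.** A control $\tilde c$ on $[0,\tau]$ is a *rescheduling* of $c$ if $\int_0^\tau\tilde\xi=\int_0^\tau\xi$ and $\tilde\xi$ consists of two consecutive parts. The first is a Lipschitz motion along a line, starting and ending at $0$. The second is the whole path $\xi$, run with an increasing bi-Lipschitz change of time.

We say that $\tilde c$ has the *same moments* as $c$ if $\xi(\tau)$, $\int_0^\tau\xi$ and $\int_0^\tau\xi\wedge d\xi$ agree for the two controls.

Both notions are preserved when time is rescaled and when both controls are multiplied by a constant.

**Lemma 4.1.** *Let $y(\cdot),\tilde y(\cdot)$ be the trajectories of $c,\tilde c$ from the same point $y_0$. Suppose that $\tau+\int|c|+\int|\tilde c|\le\Lambda\le\Lambda_0$. Then $|y(\tau)-\tilde y(\tau)|$ is at most $C\tau\Lambda^r$ if $\tilde c$ is a rescheduling of $c$, and at most $C\Lambda^{r+1}$ if it has the same moments. Here $C$ also depends on $\Lambda_0$.*

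*Proof.* Put $\xi^0(u)=u$, $Y_i=X_i(y_0)$ and $Y_{ij}=DX_i(y_0)Y_j$. If $r=1$, put $Y_{ij}=0$ instead. Since $y(u)=y_0+\sum_{j\ge0}\xi^jY_j+O(\Lambda^2)$, we have

$$X_i(y(u))=Y_i+\sum_{j\ge0}\xi^j(u)Y_{ij}+O(\Lambda^r). \tag{4.1}$$

Thus, up to $O(\Lambda^{r+1})$, the point $y(\tau)$ depends only on the numbers $\xi^i(\tau)$ and $\int\xi^jd\xi^i$. These are determined by the moments, which proves the second claim.

For the first, let $z$ solve $\dot z=\sum_{i\ge1}c_iX_i(z)$ with $z(0)=y_0$. Gronwall's lemma gives $|y-z|\le C\tau$, and then $y(u)-z(u)=uY_0+O(\tau\Lambda)$. Hence $X_i(y)-X_i(z)=uY_{i0}+O(\tau\Lambda^{r-1})$. Together with (4.1) for $i=0$, this yields

$$y(\tau)=z(\tau)+\tau Y_0+\frac{\tau^2}2Y_{00}+\sum_{i\ge1}\Big(Y_{0i}\int_0^\tau\xi^i\,du+Y_{i0}\int_0^\tau u\,d\xi^i\Big)+O(\tau\Lambda^r). \tag{4.2}$$

The system for $z$ is autonomous and driftless, so a rescheduling does not change $z(\tau)$. It does not change the integrals either, since $\int u\,d\xi=\tau\xi(\tau)-\int\xi$. ∎

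**Lemma 4.2.** *For $0<s<1$ there is $\varepsilon\in\,]0,1/2[$ with the following property. Suppose that $\int_0^1|c|^\beta\le1$, and that $\int_0^1|c|^\beta\le\int_0^1|\tilde c|^\beta+\varepsilon$ for every rescheduling $\tilde c$. Then*
$$\lambda+\int_0^\lambda|c|^\beta\le\lambda^s\qquad\text{for some }\lambda\in[\varepsilon,1/2].$$

*Proof.* Suppose that $c_j$ is a counterexample for $\varepsilon=1/j$. Along a subsequence, $\xi_j\to\xi$ uniformly. Let $\mathcal F\subset C[0,1]$ be the span of $1$ and the components of $\xi$. For small $\lambda$, define $\psi\in\mathcal F$ by

$$\int_0^1\psi\varphi=\int_0^\lambda\varphi+\lambda\varphi(0)\qquad\text{for all }\varphi\in\mathcal F.$$

Since $\mathcal F$ has finite dimension, $\|\psi\|_\infty\le K\lambda$ with $K$ independent of $\lambda$. Assume $K\lambda\le1/2$, and put $w=1+\mathbf 1_{[0,\lambda]}-\psi$. Then $w\ge1/2$, $\int w=1-\lambda$ and $\int w\xi=\int\xi$.

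Define $\tilde\xi_j$ on $[\lambda,1]$ by $\tilde\xi_j(\lambda+\int_0^uw)=\xi_j(u)$. On $[0,\lambda]$, let it go at constant speed to the point

$$P_j=\frac2\lambda\int_0^1(1-w)\xi_j$$

and back. This is a rescheduling of $c_j$. Since $P_j\to0$, we have $\int|\tilde c_j|^\beta=\int w^{1-\beta}|c_j|^\beta+o(1)$. Thus $\int(1-w^{1-\beta})|c_j|^\beta\le o(1)$.

Now $w\ge3/2$ on $[0,\lambda]$, and $w\ge1-K\lambda$ elsewhere. Hence $\limsup_j\int_0^\lambda|c_j|^\beta\le CK\lambda$. Choosing $\lambda$ with $(1+CK)\lambda<\lambda^s$ gives a contradiction. ∎

To reach $s=1$ we need an estimate on the oscillation of the control. Write $\langle\cdot\rangle_I$ for the mean over $I$, and put

$$D(I)=\langle|c|^\beta\rangle_I-|\langle c\rangle_I|^\beta,\qquad \mathcal B(v,w)=|v|^\beta-|w|^\beta-\beta|w|^{\beta-2}w\cdot(v-w).$$

Then $|I|D(I)=\min_w\int_I\mathcal B(c,w)$, with the minimum attained at $w=\langle c\rangle_I$. In particular, $|I|D(I)$ increases with $I$. With $S(v)=|v|^{\beta/2-1}v$, we have the standard equivalences

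$$\mathcal B(v,w)\asymp(|w|+|v-w|)^{\beta-2}|v-w|^2\asymp|S(v)-S(w)|^2. \tag{4.3}$$

They hold because all three quantities are $\beta$-homogeneous, positive off the diagonal, and comparable to $|v-w|^2$ near each nonzero point of the diagonal.

**Lemma 4.3.** *For $0<q<1$ there is $\varepsilon\in\,]0,1/2[$ with the following property. Suppose that $D([0,1])\le1$, and that $\int_0^1|c|^\beta\le\int_0^1|\tilde c|^\beta+\varepsilon$ for every $\tilde c$ with the same moments. Then $D([0,\lambda])\le\lambda^q$ for some $\lambda\in[\varepsilon,1/2]$.*

*Proof. Step 1: the limit problem.* Suppose that $c_j$ is a counterexample for $\varepsilon=1/j$. Let $\bar c_j=\int_0^1c_j$ and $\delta_j=(1+|\bar c_j|)^{1-\beta/2}$. Write

$$c_j=\bar c_j+\delta_j\dot\zeta_j,\qquad\zeta_j(0)=\zeta_j(1)=0,\qquad G_j(v)=\mathcal B(\bar c_j+\delta_jv,\bar c_j).$$

The functions $G_j$ are convex and nonnegative. By (4.3), $G_j(v)\ge C^{-1}|v|^p-C$ with $p=\min\{2,\beta\}$.

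Along a subsequence, $G_j\to G$ in $C^1_{\rm loc}$. If $\bar c_j$ converges, the limit has the form $G(v)=\mathcal B(\bar c+\delta v,\bar c)$. If $|\bar c_j|\to\infty$, then $G(v)=\frac\beta2(|v|^2+(\beta-2)(e\cdot v)^2)$ for some unit vector $e$.

Put $M(\zeta)=(\int\zeta,\int\zeta\wedge d\zeta)$. For $\zeta$ vanishing at both ends, the moments of $\bar c_j+\delta_j\dot\zeta$ are determined by $M(\zeta)$. Our hypotheses therefore give $\int G_j(\dot\zeta_j)\le1$ and

$$\int_0^1G_j(\dot\zeta_j)\le\int_0^1G_j(\dot{\tilde\zeta})+\frac1j\qquad\text{if }\tilde\zeta\in W_0^{1,\infty}\text{ and }M(\tilde\zeta)=M(\zeta_j). \tag{4.4}$$

We may assume that $\zeta_j\to\zeta$ uniformly and weakly in $W_0^{1,p}$. Then $M(\zeta_j)\to M(\zeta)$. For every interval $I$,

$$\int_IG(\dot\zeta)\le\liminf_j\int_IG_j(\dot\zeta_j). \tag{4.5}$$

To see this, use $G_j(\dot\zeta_j)\ge G_j(\dot\zeta)+\nabla G_j(\dot\zeta)\cdot(\dot\zeta_j-\dot\zeta)$ where $|\dot\zeta|\le N$, use $G_j\ge0$ elsewhere, and let $N\to\infty$.

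By the direct method, $\int G(\dot{\tilde\zeta})$ has a minimizer among the $\tilde\zeta\in W_0^{1,p}$ with $M(\tilde\zeta)=M(\zeta)$.

*Step 2: regularity of any such minimizer $\zeta_*$.* Let $W$ be the span of the values of $\zeta_*$. We use only $W$-valued variations $\eta\in W_0^{1,\infty}$. For these, $M(\zeta_*+\eta)$ lies in $W\times\bigwedge^2W$, and the differential of $M$ is $\eta\mapsto(\int\eta,\,2\int\eta\wedge\dot\zeta_*)$.

This differential is onto. Indeed, a covector acts on it as $\int\eta\cdot(P+Q\dot\zeta_*)$, where $P\in W$ and $Q$ is a skew map of $W$. If this vanishes for all $\eta$, then $Pu+Q\zeta_*(u)=0$ for all $u$. Taking $u=1$ gives $P=0$, and then $Q=0$ by the definition of $W$.

The energy is $C^1$ on finite-dimensional spaces of variations, because $|\nabla G(v+v')|$ is bounded by a multiple of $1+G(v)$ for bounded $v'$. The Lagrange multiplier rule therefore gives

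$$\pi_W\nabla G(\dot\zeta_*(u))=\Pi(u):=P_0+Pu+Q\zeta_*(u)\qquad\text{a.e.},$$

where $\pi_W$ is the orthogonal projection onto $W$. Since $\nabla G(v)\cdot v\ge G(v)\ge C^{-1}|v|^p-C$, the derivative $\dot\zeta_*$ is bounded. Hence $\Pi$ is Lipschitz. With $I=[0,\lambda]$ and $\bar v=\langle\dot\zeta_*\rangle_I$, convexity yields

$$\langle G(\dot\zeta_*)\rangle_I-G(\bar v)\le\big\langle(\Pi-\Pi(0))\cdot(\dot\zeta_*-\bar v)\big\rangle_I\le K\lambda, \tag{4.6}$$

with $K$ independent of $\lambda$.

*Step 3: correcting the moments.* Choose disjoint open intervals $J_0$ and $J_{kl}$, $1\le k<l\le m$, in $]0,1[$. Take $\varphi_0\in C_c^\infty(J_0)$ with integral $1$. Take $\varphi_{kl},\psi_{kl}\in C_c^\infty(J_{kl})$ that are $L^2$-orthogonal to $1$ and to the components of $\dot\zeta_*$, and satisfy $2\int\varphi_{kl}\dot\psi_{kl}=1$. (A similar orthogonality device appears in [1].) Such functions exist because the form $\int\varphi\dot\psi$ is nondegenerate on the infinite-dimensional space $C_c^\infty(J_{kl})$, so it cannot vanish on a subspace of finite codimension.

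Adding $\varphi_0\int(\zeta_j-\zeta_*)$ to $\zeta_*$ corrects the first component of $M$. Adding then $\lambda_1\varphi_{kl}e_k+\lambda_2\psi_{kl}e_l$ changes $M$ by exactly $(0,\lambda_1\lambda_2\,e_k\wedge e_l)$. Since $M(\zeta_j)\to M(\zeta_*)$, we obtain paths $\tilde\zeta_j\to\zeta_*$ in $W_0^{1,\infty}$ with $M(\tilde\zeta_j)=M(\zeta_j)$. By (4.4),

$$\limsup_j\int_0^1G_j(\dot\zeta_j)\le\int_0^1G(\dot\zeta_*)\le\int_0^1G(\dot\zeta).$$

In view of (4.5), $\zeta$ is itself a minimizer, and the energies converge on $[0,1]$. Applying (4.5) on $[0,\lambda]$ and on $[\lambda,1]$ shows that they also converge on $I=[0,\lambda]$.

For the control $c_j$ we have $D(I)=\langle G_j(\dot\zeta_j)\rangle_I-G_j(\langle\dot\zeta_j\rangle_I)$. By (4.6) applied to $\zeta$, the limit of this quantity is at most $K\lambda$. Choosing $\lambda\le 1/2$ with $K\lambda<\lambda^q$ gives a contradiction. ∎

**Lemma 4.4.** *Let $N:\,]0,\tau_1]\to[0,\infty[$ satisfy $N(\lambda\tau)\le\lambda^{-2}N(\tau)$ for $0<\lambda\le1$. Suppose that whenever $N(\tau)\ge N_0$, there is $\lambda\in[\varepsilon,1/2]$ with $N(\lambda\tau)\le N(\tau)$. Then $N\le\varepsilon^{-2}\max\{4N_0,N(\tau_1)\}$.*

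*Proof.* Set $\tau_{j+1}=\lambda\tau_j$, with $\lambda$ as in the hypothesis if $N(\tau_j)\ge N_0$, and $\lambda=1/2$ otherwise. By induction, $N(\tau_j)\le\max\{4N_0,N(\tau_1)\}$. Every $\tau$ lies in some interval $[\varepsilon\tau_j,\tau_j]$. ∎

*Proof of Theorem 3.1.* Let $c$ be optimal for $y=(t,x)$, and let $y(\tau)$ be the point it reaches after time $\tau$. Put $T_0=T-t$. For $I=[t,t+\tau]$, write $E(\tau)=E(I)$, $D(\tau)=D(I)$ and $\Lambda(\tau)=E(\tau)^{1/\beta}\tau^{1-1/\beta}$. Lemma 1.1 gives $E(\tau)\le C\tau^{\gamma\kappa}$ and $\Lambda(\tau)\le C\tau^\kappa$.

We claim that

$$\int_I|c|^\beta-\int_I|\tilde c|^\beta\le C\Lambda^\gamma E+\begin{cases}C(\tau\Lambda^r)^\gamma&\text{if $\tilde c$ is a rescheduling of $c|_I$},\\ C\Lambda^{(r+1)\gamma}&\text{if $\tilde c$ has the same moments}.\end{cases} \tag{4.7}$$

We may assume that the left side is positive. Then both controls have $L^1$ norm at most $\Lambda$, and $\tau\le\Lambda$. Freezing $a$ and $k$ at $y$ changes each running cost by at most $C\Lambda^\gamma E$. Dynamic programming, together with Lemmas 1.1 and 4.1, now gives (4.7).

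Call $s'\in[\gamma\kappa,1]$ *admissible* if

$$s'\le\gamma\Big(1+r\,\frac{\beta-1+s'}\beta\Big). \tag{4.8}$$

If $(r+1)\gamma<1$, the exponent $s$ of (3.1) gives equality. If $(r+1)\gamma\ge1$, every $s'\in[\gamma\kappa,1]$ is admissible, because the bracket is at least $(r+1)s'$.

*Step 1.* We show that, for every admissible $s'<1$,

$$E(\tau)\le CT_0^{\gamma\kappa}(\tau/T_0)^{s'},\qquad0<\tau\le T_0. \tag{4.9}$$

Let $\gamma'\le\gamma$ be the number which, put in place of $\gamma$, makes (4.8) an equality. Then $\gamma'\le1/(r+1)$, so $r\gamma'<\beta$. Put $N(\tau)=E(\tau)/\tau^{s'}$. For small $\tau$,

$$(\tau\Lambda^r)^\gamma\le(\tau\Lambda^r)^{\gamma'}=N^{r\gamma'/\beta-1}E .$$

Hence there are constants $\tau_0$ and $N_0$ such that, for $\tau\le\tau_0$ and $N(\tau)\ge N_0$, the first bound in (4.7) is at most $\varepsilon E$. Here $\varepsilon$ is given by Lemma 4.2 for the exponent $s'$.

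That lemma then applies to $(\tau/E)^{1/\beta}c(t+\tau\,\cdot)$. Since $\tau\le E$, it gives $E(\lambda\tau)\le\lambda^{s'}E(\tau)$, that is, $N(\lambda\tau)\le N(\tau)$.

Let $\tau_1=\min\{\tau_0,T_0\}\ge T_0/C$. Both $N_0$ and $N(\tau_1)$ are at most $CT_0^{\gamma\kappa-s'}$. So Lemma 4.4 proves (4.9) for $\tau\le\tau_1$. For larger $\tau$, it follows from Lemma 1.1.

*Step 2.* Let $(r+1)\gamma>1$. Choose $s'<1$ so close to $1$ that

$$q=\min\{(1+\gamma)s',\ (r+1)\gamma s'\}-1\ \in\ ]0,1[ .$$

By (4.9), $\Lambda\le CT_0^\kappa(\tau/T_0)^{s'}$. Thus the second bound in (4.7) is at most $C\tau\,\Omega(\tau)$, where $\Omega(\tau)=T_0^{\gamma\kappa-1}(\tau/T_0)^q$.

Now put $N=D/\Omega$. If $N(\tau)$ exceeds a suitable constant, Lemma 4.3 applies to $D(\tau)^{-1/\beta}c(t+\tau\,\cdot)$ and gives $N(\lambda\tau)\le N(\tau)$. Moreover, $\tau D(\tau)$ is nondecreasing and $N(T_0)\le C$. Lemma 4.4 yields $D\le C\Omega$.

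Every final portion of $c$ is optimal too. So by (4.3), every interval $I\subseteq I_0=[t,t+T_0/2]$ satisfies

$$\big\langle|S(c)-\langle S(c)\rangle_I|^2\big\rangle_I\le CT_0^{\gamma\kappa-1}(|I|/T_0)^q .$$

Campanato's theorem [4] states that a bound $K^2|I|^q$ on these mean oscillations implies $q/2$-Hölder continuity, with seminorm at most $CK$. Since also $\langle|S(c)|^2\rangle_{I_0}\le CT_0^{\gamma\kappa-1}$, the control is continuous on $I_0$, and there $|c|^\beta=|S(c)|^2\le CT_0^{\gamma\kappa-1}$.

Applied at every starting time, this proves the assertion on optimal controls. With Lemma 1.1, it also gives (4.9) for $s'=1$.

*Step 3: proof of (3.2).* In all cases, (4.9) now holds with $s'=s$. Put

$$\omega(\tau)=T_0^{\gamma\kappa}(\tau/T_0)^s,\qquad\Lambda_\tau=\omega(\tau)^{1/\beta}\tau^{1-1/\beta}=T_0^\kappa(\tau/T_0)^{s/\rho}.$$

Then $\tau\le\Lambda(\tau)\le C\Lambda_\tau$, and (4.8) gives

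$$\tau+(\tau\Lambda_\tau^r)^\gamma\le C\omega(\tau). \tag{4.10}$$

The zero control gives $V(y)\le V(\Phi_hy)+Ch$. For the converse, note that $V(y(\tau))\le V(y)+C\tau$, because $\ell$ is bounded below. If $h>T_0/4$, it is enough to add that $|\Phi_hy-y(h)|\le CT_0^\kappa$ and to use Lemma 1.1.

If $h\le T_0/4$, reschedule $c$ on $[t,t+4h]$ as follows. First rest for time $h$. During the next interval of length $h$, let the path go to $h^{-1}\int_0^{4h}\xi$ and back at constant speed. Then run through $\xi$ at double speed.

The new trajectory passes through $\Phi_hy$, and $\int|\tilde c|^\beta\le CE(4h)$. By Lemmas 4.1 and 1.1 and by (4.10),

$$V(\Phi_hy)\le CE(4h)+V(\tilde y(4h))\le V(y(4h))+C\omega(h)\le V(y)+C\omega(h).$$

*Step 4: proof of (3.3).* Let $v$, with $|v|\le h$, steer $x$ to $x'$ as in the definition of $d_t$, and put $y'=(t,x')$. If $h\ge T_0^\kappa$, then $|V(y)-V(y')|\le Ch^\gamma$, which suffices because $\rho\ge\gamma$.

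Otherwise, choose $\tau<T_0$ with $\Lambda_\tau=h$. Define a path $\xi$ on $[0,\tau]$ as follows. On $[0,\tau/2]$ it goes to a point $P$ and back at constant speed. On $[\tau/2,\tau]$ it runs through the path of $v$, with a linear change of time. Choose $P$ so that $\int_0^\tau\xi=\tau\xi(\tau)$. Then $|P|\le Ch$, and the running cost from $y$ is at most $C(\tau+h^\beta\tau^{1-\beta})\le C\omega(\tau)$.

In (4.2) we now have $z(\tau)=y'$ and $\int u\,d\xi=0$. So the endpoint of this trajectory is

$$y'+\tau Y_0+\frac{\tau^2}2Y_{00}+\tau\sum_{i\ge1}\xi^i(\tau)Y_{0i}+O(\tau h^r).$$

The point $\Phi_\tau y'$ has the same expansion. Indeed, as in (4.1),

$$X_0(\Phi_uy')=Y_0+uY_{00}+\sum_{i\ge1}\xi^i(\tau)Y_{0i}+O(h^r),\qquad0\le u\le\tau .$$

By Lemma 1.1, (4.10) and (3.2),

$$V(y)\le V(\Phi_\tau y')+C\omega(\tau)\le V(y')+C\omega(\tau).$$

Finally, $\omega(\tau)=T_0^{\kappa(\gamma-\rho)}h^\rho$. Exchanging $x$ and $x'$ and taking the infimum over $v$ completes the proof. ∎

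## 5. APPENDIX

**Local hypotheses.** In [12] the Lipschitz and Hölder constants are only local in $x$. Instead, $f$ grows at most linearly in $x$, $\ell$ is coercive, and $g$ is bounded below. The existence of the recession function of $\ell$ gives the upper bound in (A₂) locally in $x$.

Under these hypotheses, replace $x$ in the data by $\chi(x)x$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to $1$ on a large ball. The new data have global constants. They also obey the original growth, coercivity and lower bounds.

Fix $R>0$. Comparison with the zero control and Gronwall's lemma show that, in both problems, the $1$-optimal trajectories starting in $\{|x|\le R\}$ stay in a ball that does not depend on $\chi$, provided $\{\chi=1\}$ is large enough. The two value functions then coincide on $[0,T]\times\{|x|\le R\}$. Hence Theorems 2.1 and 3.1 hold for initial points in bounded sets when their regularity assumptions are only local in $x$, with constants that depend on the set.
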